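# Facet Coefficients for the Directed Steiner Problem with Few Steiner Nodes

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *We study how large the facet coefficients of the directed Steiner polytope can be, as a function of the number q of Steiner nodes. For the complete digraph on n nodes, the largest coefficient in coprime integer form is $2^{\Theta(n2^q)}$ when $1\le q\le\log_2 n$, and $n^{\Theta(n^2)}$ when $8\log_2 n\le q\le n/2$. We also show that one Steiner node is enough for any prescribed distinct positive integers to occur, up to a common factor, as coefficients of a facet.*

Key words: Steiner arborescence, facets, size of coefficients, Steiner nodes.

## 1. Introduction

An instance of the directed Steiner problem consists of a digraph with nonnegative arc costs, whose $n$ nodes are divided into a root $r$, a set $I$ of *demand nodes* and a set $J$ of *Steiner nodes*. One seeks a cheapest set of arcs through which $r$ reaches all of $I$. When $J$ is empty this is the arborescence problem, and cut inequalities and bounds describe its polytope (Edmonds [6], Fulkerson [8]). By enumerating the subsets of $J$, the problem can be solved in polynomial time as long as $|J|=O(\log n)$.

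Myung [10] proved that every nontrivial facet has a positive coefficient on an arc entering a Steiner node, and he constructed nontrivial facets with 0-1 coefficients. In the complete digraph, his results bound the right-hand side of every nontrivial 0-1 facet by $|J|$. This suggests asking how far the simplicity of the case $J=\emptyset$ extends to graphs with few Steiner nodes.

Further facets were found by Ball, Liu and Pulleyblank [3] and by Chopra and Rao [4]. The closest earlier result is due to Fischetti [7], who composed facets of Steiner arborescence polyhedra to obtain exponentially large coefficients. As far as we know, no earlier construction of large coefficients keeps $|J|$ bounded, and none reaches $2^{\Omega(n^2)}$ for any $|J|$. For general 0-1 polytopes the extremal size follows from the work of Alon and Vu [1]; see Ziegler [13]. Qu and Lee [12] study the question for Minkowski sums of certain simplices. In the opposite direction, Conforti and Kaibel [5] bound the coefficients of the Steiner *cut* dominant by a function of the number of terminals alone.

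We show that no bound in terms of $q=|J|$ alone is possible, and we find the true order of growth. In the complete digraph, the largest coefficient has $\Theta(n2^q)$ binary digits for $1\le q\le\log_2n$. For $8\log_2n\le q\le n/2$ it has $\Theta(n^2\log n)$ digits, the most that Hadamard's inequality allows. Between these two ranges our bounds differ by a factor $O(\log n)$.

Section 2 fixes the notation. Section 3 proves the upper bounds, which supplement Myung's necessary condition with a quantitative one. Section 4 derives valid inequalities from shortest path problems, and Section 5 extracts facets from them and proves the lower bounds.

## 2. Notation and Problem Formulation

Let $G=(V,E)$ have no loops or parallel arcs. A *Steiner arborescence* is a tree that is directed away from $r$ and contains $I$; its leaves may be Steiner nodes. Let $F$ be the convex hull of the incidence vectors of the arc sets that contain a Steiner arborescence. This is the polytope of Aneja's set covering formulation [2], denoted $F(A)$ in [10]. Its dominant is $F^+=F+\mathbb R^E_+$.

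As in [10], we assume that every directed Steiner cut has at least two arcs. Thus deleting one arc from $E$ leaves a feasible set, and $F$ is full dimensional. We scale each facet inequality so that its left-hand coefficients are coprime integers. A facet $\alpha x\ge\gamma$ of $F^+$ has $\alpha\ge0$, and it has $\gamma>0$ unless it is a bound $x_e\ge0$.

Let $K(n,q)$ be the complete digraph on $n$ nodes of which $q$ are Steiner nodes. We write $\Delta(n,q)$ for the largest coefficient in a facet of its polytope $F$.

**Theorem 1** *(i) Every facet inequality of $F$ other than $x_e\le1$ defines a facet of $F^+$.*

*(ii) If $\alpha x\ge\gamma$ defines a facet of $F^+$ and $\gamma>0$, then some facet inequality of $F$ agrees on the support of $\alpha$ with a positive integer multiple of $\alpha$.*

*Proof.* Part (i) follows from $F=F^+\cap\{x\le1\}$.

For (ii), let $W$ be the support of $\alpha$. The face of $F$ on which $x_e=1$ for all $e\notin W$ has dimension $|W|$. The projections of the tight arborescences to $\mathbb R^W$ span a hyperplane, so $\alpha x\ge\gamma$ defines a facet of this face. That facet is cut out by a facet of $F$, whose coefficients on $W$ must be a positive multiple of those of $\alpha$. The multiplier is an integer because the entries of $\alpha$ are coprime. □

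Let $\alpha\ge0$ be any real vector. We call $\alpha'$ *subordinate* to $\alpha$ if it vanishes wherever $\alpha$ does and takes one common value on all Steiner arborescences of minimum $\alpha$-cost.

**Theorem 2** *Let $\alpha\ge0$, and let $\lambda$ be a linear functional with $\lambda(\alpha)\ne0$. Then $F^+$ has a facet $\alpha'x\ge\gamma'$ such that $\alpha'$ is subordinate to $\alpha$ and $\lambda(\alpha')\ne0$.*

*Proof.* By linear programming duality, $\alpha$ is a positive combination of the left-hand sides of facets of $F^+$ that are tight at every minimizer of $\alpha x$. These vectors are nonnegative, so they vanish wherever $\alpha$ does. The functional $\lambda$ cannot vanish on all of them. □

## 3. Upper Bounds on Facet Coefficients

An inequality *charges* a Steiner node if it has a positive coefficient on an arc entering that node. By [10, Theorem 4], a facet that charges no Steiner node is trivial. The next theorem treats any number of charged nodes.

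**Theorem 3** *Let $G$ have $n$ nodes, and let $\alpha x\ge\gamma$ with $\gamma>0$ define a facet of $F^+$ that charges at most $q$ Steiner nodes. Then*
$$\max_e\alpha_e\le\gamma\le\min\Big\{\big(1+2^{q+1}/n\big)^{n^2}(4n)^{2^q},\ n^{n^2/2}\Big\}.$$
*In particular, $\log\gamma=O(n2^q)$.*

The proof uses the following result.

**Theorem 4 (Edmonds [6], Fulkerson [8])** *Let $\gamma$ be the minimum cost of a spanning arborescence rooted at $r$, for costs $\alpha\ge0$. There is a laminar family of nonempty node sets avoiding $r$, with positive weights of total $\gamma$, such that the sets entered by any arc $e$ have total weight at most $\alpha_e$.*

*Proof of Theorem 3.* Each arc with $\alpha_e>0$ lies in a tight arborescence, since otherwise the facet would lie in $\{x_e=0\}$. Hence $\alpha_e\le\gamma$. Because the inequality defines a facet, $a=\alpha/\gamma$ is the only solution of
$$a_e=0\quad(\alpha_e=0),\qquad a(T)=1\quad(T\text{ a tight arborescence}).\tag{1}$$
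By Cramer's rule, $\gamma$ divides a nonzero subdeterminant of (1). Each row has fewer than $n$ ones, so Hadamard's inequality gives $\gamma\le n^{n^2/2}$.

For the other bound, extend each tight arborescence by attaching uncharged Steiner nodes for as long as possible. This adds only arcs with $\alpha_e=0$. The resulting node set $U$ is determined by its charged Steiner nodes, so at most $2^q$ sets $U$ arise.

For each such $U$, a cheapest spanning arborescence of $G[U]$ costs $\gamma$. Let $\mathcal L_U$ be the family given by Theorem 4, and let $E_U$ be the set of arcs of $G[U]$ for which its constraint holds with equality. Note that $|\mathcal L_U|\le2n$. Consider the following system in the unknowns $a_e$ and $y^U_X$:
$$a_e=0\quad(\alpha_e=0),\qquad a_e=\sum_{X\in\mathcal L_U:\ e\text{ enters }X}y^U_X\quad(e\in E_U),\qquad\sum_{X\in\mathcal L_U}y^U_X=1.\tag{2}$$
It is solved by $\alpha$ and the weights, divided by $\gamma$. By complementary slackness, a tight arborescence with node set $U$ lies in $E_U$ and enters each member of $\mathcal L_U$ exactly once. Thus (2) implies (1), and every solution has $a=\alpha/\gamma$.

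Change variables to $h^U_X=\sum_{Y\supseteq X}y^U_Y$. The sets entered by an arc $(u,v)$ form an initial segment of the chain of sets containing $v$. Each middle equation of (2) therefore has at most one $+1$ and one $-1$ among its $h$-coefficients, and the others are zero. In the last equation for $U$, the coefficients are integers whose absolute values sum to at most $4n$.

Taking a basic solution, we see that $\gamma$ divides $\det M$ for a nonsingular square submatrix $M$ of the new system. Suppose $M$ has $m\le n^2$ columns of type $a$. It has at most $d=2^{q+1}n$ columns of type $h$. Each row has at most one nonzero entry in the $a$-columns, so these columns have at most $m+d$ nonzero entries in all. By the inequality of arithmetic and geometric means, expansion along them produces at most
$$(1+d/m)^m\le(1+d/n^2)^{n^2}$$
terms.

Up to sign, each term is a minor in the $h$-columns. If nonzero, it is a product of minors, one for each $U$. Each factor comes from a totally unimodular matrix with at most one additional row, and expansion along that row bounds it by $4n$. □

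## 4. Valid Inequalities from Shortest Paths

A *toll network* consists of the following data:

- a digraph $H$ with lengths $\ell\ge0$, containing a path from a source $r$ to a sink $z$;
- a set $J$ disjoint from $V(H)$, with costs $c_s\ge0$ for $s\in J$;
- a *toll* $p_v\ge0$ and a *key set* $J_v\subseteq J$ for each inner node $v\in V(H)\setminus\{r,z\}$.

Unless specified, lengths and tolls are zero and key sets are empty. Given $A\subseteq J$, an inner node $v$ is *open* if $J_v\cap A=\emptyset$, and *closed* otherwise. For an $r$–$z$ path $P$ in $H$, put
$$\operatorname{cost}(A,P)=\sum_{s\in A}c_s+\sum_{v\text{ open}}p_v+\ell(P)+\sum_{v\in P\text{ closed}}p_v.$$
Let $\gamma$ be the minimum over all pairs $(A,P)$.

**Procedure T.** Take the complete digraph on $V(H)\cup J$, with root $r$ and Steiner nodes $J$. Define $\alpha$ as follows, where $p_z=0$.

(i) $\alpha_{uv}=\ell_{uv}+p_v$ for each arc $(u,v)$ of $H$.

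(ii) $\alpha_{zv}=p_v$ for each inner node $v$, and $\alpha_{zs}=c_s$ for $s\in J$.

(iii) $\alpha_{sv}=0$ for $s\in J_v$.

(iv) $\alpha_e=\gamma$ for every other arc.

A pair $(A,P)$ gives a Steiner arborescence $T(A,P)$. It consists of $P$, the arcs $(z,s)$ for $s\in A$, and one arc into each inner node $v$ off $P$. That arc is $(z,v)$ if $v$ is open, and $(s,v)$ for some $s\in J_v\cap A$ if $v$ is closed.

**Theorem 5** *The inequality $\alpha x\ge\gamma$ is valid for $F$, and $\alpha(T(A,P))=\operatorname{cost}(A,P)$.*

*Proof.* The equality follows from the definitions. For validity it suffices to consider a Steiner arborescence $T$ with no arc of type (iv). Let $A$ be its set of Steiner nodes and $P$ its path from $r$ to $z$. Steiner nodes are entered only from $z$, so $P$ lies in $H$. An open node $v$ off $P$ is entered by an arc of type (i) or (ii), at cost at least $p_v$. Adding the costs of these arcs, of $P$, and of the arcs into $A$ gives $\alpha(T)\ge\operatorname{cost}(A,P)\ge\gamma$. □

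**Remark 1** We may add isolated inner nodes of toll zero, and Steiner nodes of cost zero that lie in no key set. Neither changes any cost. We use this to bring $n$ and $q$ up to prescribed values.

A *potential* for a digraph $D$ with lengths $\ell$ is a function $\pi$ on its nodes such that $\pi(v)-\pi(u)\le\ell_{uv}$ for every arc $(u,v)$. The arc is *$\pi$-tight* if equality holds. The next theorem shows that $h$ Steiner nodes can enforce the equations of $2^h$ potentials.

**Theorem 6** *Let $D$ have $d$ nodes and lengths $\ell\ge0$, and let $\Pi$ be a nonempty set of at most $2^h$ potentials. Suppose $1\le h\le q$ and $n\ge d+2^{h+2}-2+q$. Then $D$ can be placed in $K(n,q)$, and $\ell$ extended to a vector $\alpha\ge0$, with the following property. For every $\alpha'$ subordinate to $\alpha$ and every $\pi\in\Pi$, there is a function $\pi'$ such that*
$$\alpha'_{uv}=\pi'(v)-\pi'(u)\quad\text{for all }\pi\text{-tight arcs }(u,v).$$

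*Proof.* List $\Pi$, with repetitions if necessary, as $\pi_\omega$ for $\omega\in\{0,1\}^h$. After adding constants, assume that all values lie in $[0,\Lambda]$.

Add to $D$ nodes $r_\omega$ and $z_\omega$ for all binary strings $\omega$ of length at most $h$, the empty string giving $r$ and $z$. Join the $r_\omega$ into a binary tree directed away from $r$, and the $z_\omega$ into a binary tree directed toward $z$. Let $J=\{s_1,\dots,s_h\}$, with $c_{s_i}=(2^{i+1}-2)\Lambda$. For a string $\omega$ of length $i\ge1$, make the following choices.

- If $\omega$ ends in 0, then $r_\omega$ and $z_\omega$ have toll $2\Lambda$ and key set $\{s_i\}$.
- If $\omega$ ends in 1, then the arcs joining them to their parents have length $\Lambda$.

Finally, for $\omega$ of length $h$ and $v\in V(D)$, add an arc $(r_\omega,v)$ of length $\pi_\omega(v)$ and an arc $(v,z_\omega)$ of length $\Lambda-\pi_\omega(v)$. Apply Procedure T. The nodes of $D$ have toll zero, so $\alpha$ extends $\ell$.

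Identify $A\subseteq J$ with its incidence string, and let $P$ use the leaves $r_\omega$ and $z_{\omega'}$. At level $i$ of the first tree, $P$ pays $\Lambda A_i+\Lambda|A_i-\omega_i|$ in length and closed tolls. The same holds in the second tree with $\omega'$. The open tolls at level $i$ total $2^{i+1}\Lambda(1-A_i)$. Hence
$$\operatorname{cost}(A,P)=\sum_{i=1}^h2^{i+1}\Lambda+\Lambda\big(\|A-\omega\|_1+\|A-\omega'\|_1\big)+\ell(P'),$$
where $P'$ is the part of $P$ between the two leaves. If $\omega\ne\omega'$, the middle term is at least $\Lambda$. If $\omega=\omega'$, then $\ell(P')\ge\Lambda$ because $\pi_\omega$ is a potential.

Now let $(u,v)$ be $\pi_\omega$-tight and take $A=\omega$. Both $P'=(r_\omega,v,z_\omega)$ and $P'=(r_\omega,u,v,z_\omega)$ have length $\Lambda$, so both give minimum arborescences. Comparing them, and using $\alpha'_{zu}=0$, gives $\alpha'_{r_\omega v}=\alpha'_{r_\omega u}+\alpha'_{uv}$. So $\pi'(v)=\alpha'_{r_\omega v}$ has the required property. □

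## 5. Facets with Large Coefficients

We begin with one Steiner node, which provides two potentials. That two commodities can simulate linear equations goes back to Itai [9]. Our encoding is the classical construction of addition from three families of parallel lines.

**Theorem 7** *Let $a_1,\dots,a_k$, with $k\ge2$, be distinct positive integers having $L$ binary digits in total. If $q\ge1$ and $n\ge6L+7+q$, then the polytope $F$ of $K(n,q)$ has a facet whose coefficients on some $k$ arcs are a positive multiple of $(a_1,\dots,a_k)$.*

*Proof.* Let $C$ consist of the numbers represented by the binary prefixes of the $a_i$, together with the doubles of the proper prefixes. Then $|C|\le2L$ and $1\in C$. For each $c\in C\setminus\{1\}$ we can fix a decomposition $c=c'+c''$ with $c',c''\in C$.

Let $D$ be the complete digraph on the points $(0,0)$, $(c,0)$, $(c,c)$ and, for $c\neq1$, $(c,c'')$, where $c\in C$. There are at most $6L+1$ points. Give the arc $(P,Q)$ the length $\max\{0,\,Q_1-P_1,\,Q_2-P_2\}$. The two coordinates are potentials, so Theorem 6 applies with $h=1$.

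Let $\alpha'$ be subordinate to $\alpha$, and normalize the resulting functions $\pi_1',\pi_2'$ to vanish at $(0,0)$. Two points on a vertical line are joined, in one direction, by an arc of length zero that is tight for the first coordinate. Hence $\pi'_1$ is constant on vertical lines. Similarly, $\pi'_2$ is constant on horizontal lines. Two points on a line of slope one are joined by an arc that is tight for both coordinates, so $\pi'_1-\pi'_2$ is constant on such lines.

Put $f(c)=\pi'_1(c,0)$. Then $\pi'_2(c,0)=0$ and $\pi'_2(c,c)=\pi'_1(c,c)=f(c)$. Comparing $(c,c'')$ with $(c',0)$ gives $f(c)-f(c'')=f(c')$. By induction, $f(c)=cf(1)$ on $C$. Thus $\alpha'$ equals $a_if(1)$ on the arc from $(0,0)$ to $(a_i,0)$.

Apply Theorem 2, with $\lambda$ the coefficient of the first of these arcs. This gives a facet of $F^+$ with $f(1)>0$. It is not a bound because $k\ge2$, so Theorem 1(ii) completes the proof. □

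**Example.** The pair $(1,2^j)$ gives $\Delta(n,1)\ge2^{\lfloor(n-20)/6\rfloor}$. By contrast, Theorems 1(iv), 5 and 8 of [10] imply that $K(n,1)$ has no nontrivial facet with 0-1 coefficients.

**Remark 2** The proofs remain valid if we delete the arcs of type (iv) that enter Steiner nodes. For $q=1$, just one arc then enters a Steiner node. So the facets of Theorem 7 occur already in the smallest case that [10, Theorem 4] permits.

With more potentials we can place a much longer chain of doublings on the same number of nodes. Newman [11] folds a doubling construction onto few vertices in a similar spirit, to obtain simplicial complexes with large torsion. Here the equations must in addition be enforced by few potentials.

**Theorem 8** *There is a constant $c>0$ such that $\log_2\Delta(n,q)\ge c\,n\min\{2^q,n\}$ for all sufficiently large $n$ and $1\le q\le n/2$.*

*Proof.* For $q\le4$, apply Theorem 7 to a pair $(1,2^j)$. Otherwise set
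$$h=\min\{q,\lfloor\log_2n\rfloor-4\},\qquad k=\lfloor2^h/6\rfloor-2,\qquad R=\lfloor n/100\rfloor.$$
We have $h\ge5$ and $\min\{2^q,n\}/32\le2^h\le n/16$.

Walk through the cells $(i,j)$ of a grid, where $i$ is the row and $j$ the column. Start at $(0,0)$ and repeat the following $R$ times: take $k+2$ steps right, one down, $k$ left, and one down. Each repetition moves the walk by $(2,2)$. The walk visits distinct cells, which we number $0,\dots,T$ with $T=R(2k+4)$.

The digraph $D$ has nodes $u_{i,a}$ and $v_{j,b}$, for $0\le i\le2R$, $0\le j\le2R+k$ and $a,b\in\mathbb Z_3$. Let $\chi(0)=0$, $\chi(1)=1$, $\chi(2)=-1$, and $\varepsilon=2^{-T}/3$. If cell $t$ is $(i,j)$, then $D$ contains the nine arcs $(u_{i,a},v_{j,b})$, with lengths
$$(j-i)^2+1+\varepsilon(-2)^t\chi(b-a).$$
We call the last summand the *perturbation*. Its absolute value is at most $1/3$.

For the step from cell $t=(i,j)$ to cell $t+1$, and for $a\in\mathbb Z_3$, define a *link* as the subgraph induced by the following five nodes:

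- $u_{i,a},\,u_{i,a+1},\,v_{j,a+2},\,v_{j',a},\,v_{j',a+1}$, if cell $t+1$ is $(i,j')$;
- $v_{j,a},\,v_{j,a+1},\,u_{i,a+2},\,u_{i+1,a},\,u_{i+1,a+1}$, if cell $t+1$ is $(i+1,j)$.

Each link is complete bipartite, with six arcs.

**Claim 1** *There are $3(2k+4)\le2^h$ potentials such that each link has all its arcs tight for one of them.*

*Proof.* Consider a link of a horizontal step. At each of its three heads, the perturbation of the arc from $u_{i,a+1}$ minus that of the arc from $u_{i,a}$ equals $2\varepsilon(-2)^t$. Hence the perturbation on the link has the form $\varphi(v)-\varphi(u)$. The same holds for a vertical step, because exchanging tails and heads only changes the sign of $\chi$. The underlying graph of a link has diameter two, so we may take $|\varphi|\le2/3$.

Put two links in the same class if they have the same $a$ and their steps are congruent modulo $2k+4$. The links of a class are translates of each other by multiples of $(2,2)$, and they are node disjoint. Their cells lie on two diagonals $j-i\in\{g,g+1\}$. On the nodes of these links define
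$$\pi(u_{i,\cdot})=(2g+1)i+\varphi,\qquad\pi(v_{j,\cdot})=(2g+1)j-g(g+1)+1+\varphi,$$
where $\varphi$ is evaluated at the node in question.

Apart from $\varphi$ and the perturbation, an arc in cell $(i,j)$ has slack $(j-i-g)(j-i-g-1)$. So the arcs of the links are tight. An arc between different links of the class has $j-i\notin\{g,g+1\}$, so its slack is at least $2-5/3>0$. Giving the remaining tails a sufficiently large value and the remaining heads a sufficiently small one completes the potential. This proves the claim.

Since $D$ has $12R+3k+6\le0.12n+2^{h-1}$ nodes, Theorem 6 applies and gives a vector $\alpha$. For cell $t=(i,j)$ put
$$\lambda_t(\alpha')=\sum_{a,b\in\mathbb Z_3}\chi(b-a)\,\alpha'(u_{i,a},v_{j,b}).$$

**Claim 2** *If $\alpha'$ is subordinate to $\alpha$, then $\lambda_{t+1}(\alpha')=-2\lambda_t(\alpha')$.*

*Proof.* Suppose the step is horizontal. For any cell $t=(i,j)$, write
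$$\theta_t(a,b)=\alpha'(u_{i,a+1},v_{j,b})-\alpha'(u_{i,a},v_{j,b}).$$
Then $\sum_a\theta_t(a,a+2)=\lambda_t$ and $\sum_{a,b}\theta_t(a,b)=0$. By Claim 1 and Theorem 6,
$$\theta_t(a,a+2)=\theta_{t+1}(a,a)=\theta_{t+1}(a,a+1).$$
Summing over $a$ gives
$$2\lambda_t=\sum_a\big(\theta_{t+1}(a,a)+\theta_{t+1}(a,a+1)\big)=-\lambda_{t+1}.$$
For a vertical step, exchange tails and heads. This negates both $\lambda_t$ and $\lambda_{t+1}$, and the claim follows.

We have $\lambda_0(\alpha)=6\varepsilon\ne0$. Theorem 2 gives a subordinate facet for which $\lambda_0(\alpha')$ is a nonzero integer. Hence
$$3\max_e\alpha'_e\ge|\lambda_T(\alpha')|\ge2^T.$$
Since $T\ge R\,2^h/4$, the theorem follows from Theorem 1(ii). □

The last construction gains a further factor $\log n$ in the exponent by using equations with many terms.

**Theorem 9** *There is a constant $c>0$ such that $\log_2\Delta(n,q)\ge c\,n^2\log_2n$ for all sufficiently large $n$ and $8\log_2n\le q\le n/2$.*

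We rely on the following result.

**Theorem 10 (Alon and Vu [1])** *The largest absolute value of an entry in the inverse of a nonsingular 0-1 matrix of order $N$ is $N^{(1/2+o(1))N}$.*

*Proof of Theorem 9.* Choose powers of two $N$ and $B$ with
$$n^{1/3}/8<N\le n^{1/3}/4,\qquad n/(40N)<B\le n/(20N),$$
and let $T=B^2N/2$. Take a nonsingular 0-1 matrix $S$ of order $N-2$ with an entry $\theta=(S^{-1})_{k_0\rho_0}$ satisfying $\log|\theta|=\Omega(N\log N)$. We shall build a chain of $T-2$ multiplications by $-\theta$. A second, unperturbed chain will cancel the coefficients of the auxiliary arcs.

Define sets $Z_0,\dots,Z_{N-1}$ by
$$Z_0=\{0\},\qquad Z_\rho=\{0\}\cup\{k:S_{\rho k}=1\}\quad(1\le\rho\le N-2),\qquad Z_{N-1}=\{0,k_0\}.$$
Put $\sigma(\rho_0)=0$, $\sigma(N-1)=2$, and $\sigma(\rho)=1$ for all other $\rho$.

*Addresses.* An *address* is a triple $(t,\rho,t')$ with $0\le t,t'<2T$ and $0\le\rho<N$, written in binary. We split the bits of $t$ as $t=(iB+j)N+g$, with $0\le i,j<B$ and $0\le g<N$. We split the bits of $t'$ into two nearly equal parts $X$ and $Y$.

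An address has $m=\log_2(B^4N^3)<4\log_2n$ bits. Let $J$ contain two nodes for each bit, one for each value, so that an address is an $m$-element subset of $J$. A node is *gated* by an assignment to some of the bits if its key set consists of the opposite values. It is then open exactly at the addresses that extend the assignment.

Call an address *admissible* if $t\bmod T\le T-3$ and $t'=t+\sigma(\rho)$. The inadmissible addresses form a union of $O(N\log n)$ subcubes. Indeed, the first condition excludes four values of $t$. For fixed $\rho$, the carry into each position of the addition is determined by the bits of $t$ and $t'$ there. So the second condition can be checked by $O(\log n)$ tests on at most four bits each.

*The network.* The digraph $H$ has ungated nodes $r,y,z$, together with $a_k$ for $0\le k\le N-2$ and $b_l$ for $0\le l<2N$. It also has the following gated nodes, each with toll $\Lambda=(2N)^N$.

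(a) Nodes $u_{k,i}$ gated by $i$, and $v_{l,j}$ gated by $j$. There are arcs $(a_k,u_{k,i})$ and $(v_{l,j},b_l)$. For $l\ge k$ there is an arc $(u_{k,i},v_{l,j})$ of length $(2N)^{l-k}$.

(b) Connectors gated by $(g,\rho)$. If $Z_\rho=\{k_1<\dots<k_d\}$, there are $d+1$ of them. They are the middle nodes of two-arc paths from $r$ to $a_{k_1}$, from $b_{k_\nu+g}$ to $a_{k_{\nu+1}}$ for $\nu<d$, and from $b_{k_d+g}$ to $y$.

(c) Nodes $u'_X$ gated by $X$, and $v'_Y$ gated by $Y$. There are arcs $(y,u'_X)$ and $(v'_Y,z)$, and an arc $f_{t'}=(u'_X,v'_Y)$ of length 1.

Write $e_{t,k}=(u_{k,i},v_{k+g,j})$. We add $\xi_{t,k}$ to the length of $e_{t,k}$ and $\zeta_t$ to the length of $f_t$. With $\delta_t=\varepsilon(-\theta)^t$, these perturbations are
$$\zeta_t=\delta_0+\dots+\delta_{t-1}\qquad(0\le t<T),$$
$$\xi_{t,0}=-\zeta_{t+1},\qquad\xi_{t,k}=\delta_t(S^{-1})_{k\rho_0}\qquad(0\le t\le T-3,\ k\ge1).$$
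All others are zero. Choose $\varepsilon>0$ so that none exceeds $1/2$ in absolute value. At every admissible address,
$$\sum_{k\in Z_\rho}\xi_{t,k}+\zeta_{t'}=0.\tag{3}$$
For $t\ge T$ all terms vanish. For $t<T$, the left side is $\delta_t-\zeta_{t+1}+\zeta_t$ if $\rho=\rho_0$, it is $\theta\delta_t+\delta_{t+1}$ if $\rho=N-1$, and it is $\zeta_{t+1}-\zeta_{t+1}$ otherwise.

The *standard path* of an address passes through its connectors, the arcs $e_{t,k}$ for $k\in Z_\rho$ in increasing order, and $f_{t'}$. All its inner nodes are open.

**Claim 3** *At an admissible address $A$, the standard path minimizes $\operatorname{cost}(A,P)$.*

*Proof.* By (3), its length is $|Z_\rho|(2N)^g+1\le N(2N)^g\le\Lambda$. So we need only compare it with paths that avoid closed nodes. Such a path can first deviate only by going from some $a_{k_\nu}$ to $b_{k_\mu+g}$ with $\mu\ne\nu$. If $\mu<\nu$, it must continue to $a_{k_{\mu+1}}$, which it has already visited. If $\mu>\nu$, it uses an arc of length at least $(2N)^{g+1}-1/2>N(2N)^g$. This proves the claim.

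At an admissible address, the open tolls and the length of the standard path add up to a number $\kappa(g,\rho)$ that depends only on $g$ and $\rho$. Let $\kappa$ be the largest of these numbers, and set $c_s=\kappa$ for all $s\in J$. Add three kinds of isolated nodes:

- for each $(g,\rho)$, a node gated by it, with toll $\kappa-\kappa(g,\rho)$;
- for each of the inadmissible subcubes, a node gated by it, with toll $(m+1)\kappa$;
- for each bit, a node whose key set consists of both values, with toll $(m+1)\kappa$.

Every admissible address now has minimum cost $(m+1)\kappa$, attained by its standard path. Any other set $A$ misses a bit, has more than $m$ elements, or is an inadmissible address, so it costs at least as much.

The network has at most $3NB+N^3+o(n)<n/2$ nodes. Procedure T and Remark 1 therefore give a vector $\alpha$ on $K(n,q)$ for which all admissible addresses yield minimum arborescences.

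*The recurrence.* Let $\alpha'$ be subordinate to $\alpha$, with common value $\gamma'$. For an admissible address $A$ with standard path $P$, and with $\alpha'_{zz}=0$,
$$\gamma'=\sum_{s\in A}\alpha'_{zs}+\sum_{v\text{ open}}\alpha'_{zv}+\sum_{(u,v)\in P}(\alpha'_{uv}-\alpha'_{zv}).$$
Grouping the terms gives
$$\gamma'=\eta(g,\rho)+\sum_{k\in Z_\rho}\xi'_{t,k}+\zeta'_{t'}.\tag{4}$$
Here $\xi'_{t,k}$ collects the terms of the three arcs from $a_k$ to $b_{k+g}$. The quantity $\xi'_{t,0}$ also collects the terms of the bits of $t$ and of the open nodes of kind (a). The quantity $\zeta'_{t'}$ is the sum of $\alpha'$ over the last three arcs of $P$ and the arcs $(z,s)$ for the bits of $t'$. The terms $\alpha'_{zv}$ for nodes of kind (c) cancel, and all remaining terms depend only on $(g,\rho)$.

For $0\le t\le T-3$, the addresses $(t,\rho,t')$ and $(t+T,\rho,t'+T)$ with $t'=t+\sigma(\rho)$ are both admissible and have the same $g$. Put $\bar\xi_{t,k}=\xi'_{t,k}-\xi'_{t+T,k}$ and $\bar\zeta_t=\zeta'_t-\zeta'_{t+T}$. Subtracting the two instances of (4) gives
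$$\sum_{k\in Z_\rho}\bar\xi_{t,k}+\bar\zeta_{t+\sigma(\rho)}=0.$$
Let $\lambda_t=\bar\zeta_{t+1}-\bar\zeta_t$, and subtract the equation for $\rho=0$ from the others. The equations for $1\le\rho\le N-2$ say that $S$ maps $(\bar\xi_{t,k})_{k\ge1}$ to $\lambda_t$ times the unit vector of index $\rho_0$. Hence $\bar\xi_{t,k_0}=\theta\lambda_t$. The equation for $\rho=N-1$ says that $\bar\xi_{t,k_0}=-\lambda_{t+1}$. Thus $\lambda_{t+1}=-\theta\lambda_t$.

Each $\lambda_t$ is a signed sum of at most $4(m+3)$ entries of $\alpha'$, and $\lambda_0(\alpha)=\varepsilon\ne0$. By Theorem 2 there is a facet with
$$4(m+3)\max_e\alpha'_e\ge|\lambda_{T-2}(\alpha')|\ge|\theta|^{T-2}.$$
Finally, $T\log|\theta|=\Omega(B^2N^2\log N)=\Omega(n^2\log n)$, and Theorem 1(ii) applies. □

Combining Theorems 1, 3, 8 and 9 gives the result announced in the introduction.

**Corollary 1** *For sufficiently large $n$, with absolute implied constants,*
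$$\log\Delta(n,q)=\begin{cases}\Theta(n\,2^q),&1\le q\le\log_2n,\\[2pt]\Theta(n^2\log n),&8\log_2n\le q\le n/2.\end{cases}$$
*For $\log_2n<q<8\log_2n$, it is $\Omega(n^2)$ and $O(n^2\log n)$.*
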